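# Sampling from multi-modal dissipative distributions with optimal query complexity via radial extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissipativity, $\langle \nabla V(x),x\rangle\ge a\|x\|^2-b$, is usually read as a condition on the tails of $\mu\propto e^{-V}$. We show that its additive constant $b$ sets the exponent in the cost of sampling. We consider dissipative potentials with $\nabla^2V\preceq\beta I_d$, a class that covers all finite Gaussian mixtures. For fixed $d\ge2$ and $b\geq0$, the optimal number of queries is $\Theta((\beta/a)^\gamma)$, where
$$\gamma=\frac{(d-1)(d+b)}{2(2d+b-1)}.$$
More generally, we determine the complexity jointly in all parameters up to a factor $C^d$, with $C$ universal. An exact sampler that uses only values of $V$ attains the bound. We also determine the exponents of global minimization and of the worst-case Poincaré constant on this class. For $b>0$, their reciprocals add up to $1/\gamma$.

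## 1 Introduction

We study how many evaluations of a potential $V:\mathbb R^d\to\mathbb R$ are needed to draw a sample from $\mu\propto e^{-V}$. For multi-modal targets this number is in general exponential in $d$. What remains to be understood is its dependence on the other parameters.

**Semi-log-convex and dissipative distributions.** Vacher, Chehab and Korba (2025) singled out the potentials that satisfy
$$\nabla^2V\preceq \beta I_d,\qquad \langle\nabla V(x),x\rangle\ge a\|x\|^2-b .$$
Every finite Gaussian mixture has such a potential, although it need not have a Lipschitz gradient. They showed that reverse diffusion samples from this class at polynomial cost in fixed dimension, without knowing $a$, $b$ or $\beta$. Three points are left open.

1. The degree of the polynomial is large. For $\beta=1$, the bound grows like $\kappa^{4d+8}$ in the condition number $\kappa=\beta/a$, and it comes with no lower bound.
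2. The bound grows like $\epsilon^{-2d-4}$ in the accuracy $\epsilon$.
3. Dissipativity serves mainly to control moments, through estimates such as $\int\|x\|^2\mathrm d\mu\le (b+d)/a$. Under smoothness and a second moment bound alone, the exponent of $\kappa$ cannot be below $(d-1)/2$ (He and Zhang, 2025, for $d\geq5$).

The last point suggests a question that we have not found in the literature. *Does dissipativity help a sampler beyond confining the mass to a ball? If it does, how do $a$ and $b$ each enter the optimal number of queries?*

**Our contributions.** Dissipativity does help, and we determine by how much. The optimal exponent of $\kappa$ increases continuously with $b$, from about $d/4$ at $b=0$ to $(d-1)/2$ as $b\to\infty$. Our upper and lower bounds match up to $C^d$ for all $d\ge2$, $b\ge0$ and $\kappa\ge2$. The sampler is exact, so its expected cost does not depend on $\epsilon$. A variant that knows none of the parameters loses only logarithmic factors. We also show that minimizing $V$ is polynomially harder than sampling when $b>0$, and that the worst Poincaré constant in the class is polynomial in $\kappa$.

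The reason is that a dissipative density grows at most like $t^b$ along each ray. A distant mode therefore leaves a trace on every smaller sphere, where it is cheaper to look for. The best sphere balances the cost of searching it against the weakness of the trace.

Section 2 reviews earlier work and Section 3 states the results. Section 4 describes the algorithm and Section 5 outlines the analysis. Complete proofs are in the appendices.

## 2 Related work

**Diffusion-based methods.** Theorem 9 of Vacher et al. (2025) gives expected KL error $\tilde O(\epsilon\beta^{d+3}(b+d)/a^2)$ with $d\epsilon^{-2(d+2)}$ queries. He et al. (2024) combine reverse diffusion with rejection sampling, given access to $\min V$. On our class, approximating $V$'s minimum by exhibiting a near-minimizer costs more than sampling (Proposition 2).

**Proposal-based algorithms.** Building an envelope from a few queries and then rejecting is optimal for well-conditioned log-concave targets in low dimension (Chewi et al., 2022a, 2023). For that class, Ou and Wang (2026) obtain an expected cost that does not depend on $\epsilon$. The closest precedent for our algorithm is Chewi et al. (2022b). They use geometric grids for monotone sequences, and for monotone distributions on a tree they query the top levels and extend the values downwards. Integrating the dissipativity inequality along a ray is also standard (Raginsky et al., 2017; Vacher et al., 2025, Lemma 8). There it yields a quadratic lower bound on $V$.

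**Lower bounds.** Bounds exponential in $d$ appear in Lee et al. (2018). For $\beta$-smooth targets with second moment at most $M$, He and Zhang (2025) prove that the complexity is $(\beta M/(d\epsilon))^{\Theta(d)}$. They hide a bump on a plateau, and our second hard family adapts this construction.

The closest lower bound under dissipativity is Theorem 3.6 of Chak (2024), which gives exponential growth in $d$ already for $b=0$ and bounded $\kappa$. We claim no novelty for the idea of hiding mass around an unknown direction. What is new in our first hard family is a choice of scales that gives the sharp dependence on $\kappa$ and $b$. The recent bounds of Zhou and Suzuki (2026) concern log-concave and log-Sobolev targets.

**Langevin dynamics and optimization.** For smooth dissipative potentials, Raginsky et al. (2017) bound the Poincaré constant by a quantity exponential in $\kappa(b+d)$. Recent analyses still build on their estimates (Naldi et al., 2026). Ma et al. (2019), Talwar (2019) and He and Zhang (2025) separate sampling from optimization as $d$ grows. Our separation holds in each fixed dimension and at constant accuracy.

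## 3 Statement of the main result and application to Gaussian mixtures

### 3.1 Main result

We work under the two assumptions of Vacher et al. (2025).

**Assumption 1 (Semi-log-convexity).** *$V$ is $C^2$ and $\nabla^2V\preceq\beta I_d$.*

**Assumption 2 (Dissipativity).** *$\langle\nabla V(x),x\rangle\ge a\|x\|^2-b$ for every $x\in\mathbb R^d$, where $a>0$ and $b\ge0$.*

Let $\mathcal P=\mathcal P_d(a,b,\beta)$ be the set of such potentials. Throughout, $d\ge2$ and $\kappa=\beta/a\ge2$. The second condition can always be met by decreasing $a$. The letters $c,C$ denote positive universal constants that may change from line to line. Set
$$p=b+d,\qquad \gamma=\frac{(d-1)\,p}{2(p+d-1)},\qquad L=d\log\frac{\kappa p}{d},\qquad m=\max\Big(1,\frac pL\Big),$$
and
$$Q=\kappa^{\gamma}\,m^{d/2}\,\min(m,\kappa)^{1/2}.\tag{1}$$

**Theorem 1 (Main result, informal).** *Sampling from $\mathcal P$ takes $e^{O(d)}Q$ expected queries, whether the sample must be exact or only within $1/4$ in total variation. In particular, for fixed $d$ and $b$, the complexity is $\Theta(\kappa^\gamma)$ as $\kappa\to\infty$. Without knowledge of $a,b,\beta$, error $\epsilon$ in KL is reached with $\tilde O(C^dQ\log(1/\epsilon))$ queries.*

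The formal statement is Theorem 8.

| Result | Class | Parameters known | Error | Queries |
|---|---|---|---|---|
| Vacher et al. (2025) | $\mathcal P$ | no | $\epsilon$ in KL | $\tilde O((\kappa^2/\epsilon)^{2d+4})$ |
| He and Zhang (2025) | smooth, second moment $O(\kappa)$ | yes | $\epsilon$ in TV | $(\kappa/\epsilon)^{\Theta(d)}$ |
| Theorem 8(i) | $\mathcal P$ | yes | none | $O(\kappa^\gamma)$ |
| Theorem 8(ii) | smooth members of $\mathcal P$ | yes | $1/4$ in TV | $\Omega(\kappa^\gamma)$ |
| Theorem 8(iii) | $\mathcal P$ | no | $\epsilon$ in KL | $\tilde O(\kappa^\gamma\log(1/\epsilon))$ |

*Table 1: Query complexity for $\beta=1$ and fixed $d,b$.*

**Overall comparison.** Let $y=\kappa p/d$, which is $\beta/d$ times the second moment bound $(b+d)/a$. Up to $C^d$, formula (1) gives
$$y^{d(d-1)/(4d-2)}\quad\text{when } b=0,\qquad\qquad (y/\log y)^{d/2}\quad\text{when }\kappa=2 .$$
So two classes with the same curvature bound and the same moment bound can differ more than quadratically in complexity. The lower bound holds for potentials with $\|\nabla^2V\|\le\beta$, even when all derivatives are revealed. Neither two-sided smoothness nor gradients can therefore save more than $C^d$.

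### 3.2 Relation to optimization and Langevin dynamics

The exponent $\gamma$ combines two simpler exponents of the same class.

**Proposition 2 (Optimization).** *Fix $d$ and $b>0$. Finding $x$ such that $V(x)\le\min V+1$, with probability at least $1/2$ for each $V\in\mathcal P$, takes $\Theta(\kappa^{(d-1)/2})$ queries as $\kappa\to\infty$.*

Let $C_P(\mu)$ be the least constant such that $\mathrm{Var}_\mu(g)\le C_P(\mu)\int\|\nabla g\|^2\mathrm d\mu$ for all bounded Lipschitz $g$. It is the relaxation time of the Langevin diffusion.

**Proposition 3 (Poincaré constant).** *We have*
$$c^{\,p}\kappa^{p/2}\le\beta\sup_{V\in\mathcal P}C_P(\mu)\le C^{\,p}\kappa^{p/2}\log^2\kappa ,$$
*and the logarithm can be dropped when $p\ge3$.*

Both are proved in Appendix D. For $b>0$, the three exponents are related by
$$\frac1{\gamma}=\frac1{(d-1)/2}+\frac1{(d+b)/2}.$$
The optimal sampling cost is thus polynomially smaller than both the cost of optimization and the worst relaxation time.

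### 3.3 Application to Gaussian mixtures

**Proposition 4.** *Let $\mu=\sum_iw_i\,\mathcal N(z_i,\Sigma_i)$ be a finite mixture with $\lambda_{\min}I_d\preceq\Sigma_i\preceq\lambda_{\max}I_d$. Its potential lies in $\mathcal P$ with*
$$\beta=1/\lambda_{\min},\qquad a=1/(2\lambda_{\max}),\qquad b=\tfrac12\max_i z_i^\top\Sigma_i^{-1}z_i .$$

*Proof.* The Hessian bound is Proposition 2 of Vacher et al. (2025). The gradient $\nabla V(x)$ is a convex combination of the vectors $\Sigma_i^{-1}(x-z_i)$, and $x^\top\Sigma_i^{-1}(x-z_i)\ge\frac12x^\top\Sigma_i^{-1}x-\frac12z_i^\top\Sigma_i^{-1}z_i$. ∎

For instance, every mixture of centered Gaussians in the plane can be sampled exactly with $O((\lambda_{\max}/\lambda_{\min})^{1/3})$ expected queries, whatever the number of components and their weights. Our lower bound concerns $\mathcal P$, and we do not claim it for mixtures.

## 4 Our sampling algorithm

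Replacing $V$ by $V(\cdot/\sqrt\beta)$ preserves $b$ and $\kappa$. From now on we take $\beta=1$ and $a=1/\kappa$. We write $f=e^{-V}$, $Z=\int f$ and $R=\sqrt{\kappa p}$.

### 4.1 Rejection: from sampling to envelope construction

Suppose that we know an integrable function $E\ge f$. Draw $X$ with density proportional to $E$, accept it with probability $f(X)/E(X)$, and repeat until acceptance. The output has law $\mu$, and the expected number of queries is $\int E/Z$.

Each assumption gives one way to bound $f$ at points that were not queried. Assumption 2 gives $\frac{\mathrm d}{\mathrm dt}V(tx)\ge at\|x\|^2-b/t$, and hence
$$f(tx)\le t^b\,e^{-a(t^2-1)\|x\|^2/2}f(x)\qquad\text{for } t\ge1.\tag{2}$$
Assumption 1 and Taylor's formula give
$$f(x)\le e^{\|z\|^2/2}f(x+z)\qquad\text{whenever }\langle\nabla V(x),z\rangle\le0.\tag{3}$$

### 4.2 Construction of an envelope

The construction has two parameters: a tolerance $H\in(0,p]$ and a search radius $r=\rho\sqrt p$ with $\rho\ge1$. Let $\mathbb S$ be the unit sphere. A *$\delta$-net* is a maximal subset of $\mathbb S$ whose pairwise distances exceed $\delta$.

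**A polar grid.** Define radii by
$$s_{-1}=s_0=0,\qquad s_{i+1}=s_i+\Delta_i,\qquad\Delta_i=\max\big(\sqrt H,\ s_iH/p\big)\quad(i\geq0),$$
and let $J$ be the first index with $s_J\ge r$. For $0\le i\le J$, fix a $\delta_i$-net $\mathcal N_i$, where $\delta_i=\sqrt{H/(s_i^2+p)}\le1$. The algorithm queries $V$ at all points $s_iv$ with $v\in\mathcal N_i$. These points do not depend on $V$.

**Radial extrapolation.** For $u\in\mathbb S$ and $t\ge0$, set
$$F_i(u)=\sum_{v\in\mathcal N_i}f(s_iv)\,\mathbf 1\{\|u-v\|\le3\delta_i\},\qquad E(tu)=e^{4H}\sum_{i=0}^Jw_i(t)F_i(u).\tag{4}$$
Here $w_i=\mathbf 1_{[s_{i-1},s_{i+1}]}$ for $i<J$, and
$$w_J(t)=\mathbf 1_{[s_{J-1},s_J]}(t)+\mathbf 1\{t>s_J\}\,(t/s_J)^b\,e^{-a(t^2-s_J^2)/2}.$$
The algorithm then runs rejection sampling with $E$. The proposal is a finite mixture. In each component the direction is uniform on a spherical cap, and the radius is independent with an explicit density.

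For fixed $b,d$ and large $\kappa$, we will take $r\ll R$. The grid then covers a vanishing fraction of the ball in which the mass may lie.

## 5 Outline of the proof of the main result

The argument has three steps: (i) we bound the size of the grid and the mass of the envelope, (ii) we reduce lower bounds to hiding a region, and (iii) we construct many regions that can be hidden.

**Proposition 5 (Cost and quality of the envelope).** *Let $V\in\mathcal P$.*

1. *We have $f\le E$. Moreover, each $x$ with $\|x\|\le r$ has a grid point $x'$ with $V(x')\le V(x)+4H$.*
2. *The grid has at most $C^d\rho^{d-1}(p/H)^{d/2}\min(\rho,\sqrt{p/H})$ points.*
3. *We have $\int E/Z\le C^de^{6H}\big(1+(\sqrt{2\kappa}/\rho)^p\big)$.*

The proof is in Appendix A. For fixed $d,b,H$, the grid costs $\rho^{d-1}$ and the rejection step costs $(\sqrt\kappa/\rho)^p$. They balance at $\rho_*=\kappa^{\gamma/(d-1)}\in[1,\sqrt\kappa]$:
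$$\rho_*^{\,d-1}=(\sqrt\kappa/\rho_*)^p=\kappa^\gamma.\tag{5}$$

For lower bounds we allow a *local oracle*. It returns the germ of $V$ at the query point, and so all derivatives.

**Lemma 6 (Hidden regions).** *Let $V_0,\dots,V_M$ be potentials, and let $U_1,\dots,U_M$ be disjoint closed sets with $V_j=V_0$ outside $U_j$. Suppose that, for each $j\ge1$, a randomized adaptive algorithm with a local oracle for $V_j$ outputs a point of $U_j$ with probability at least $1/2$. Then it makes at least $M/2-1$ expected queries on $V_0$.*

*Proof.* We may assume that the run on $V_0$ stops almost surely. Use the same random seed for all inputs. The runs on $V_j$ and $V_0$ coincide until a query falls in $U_j$. So with probability at least $1/2$, a query or the output of the run on $V_0$ lies in $U_j$. Sum over $j$ and use disjointness. ∎

Call such a collection a *hard family of size $M$* if, in addition, all $V_j$ are $C^\infty$ members of $\mathcal P$ with $\|\nabla^2V_j\|\le1$, and the measure $\mu_j\propto e^{-V_j}$ satisfies $\mu_j(U_j)\ge3/4$ for each $j\ge1$.

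**Proposition 7 (Hard families).** *There are universal constants $\rho_0,m_0$ such that:*

1. *if $\rho_*\ge\rho_0$, there is a hard family of size at least $c^d\kappa^\gamma$;*
2. *if $m\ge m_0$, there is a hard family of size at least $c^dQ$.*

The proof is in Appendix B. In the first family, the base density decays beyond radius $\rho\sqrt p$. Inside one hidden cone of angle about $1/\rho$, it instead grows like $t^b$ up to radius $R$. There are about $\rho^{d-1}$ disjoint cones, and the hidden one carries most of the mass as long as $\rho\le c\rho_*$. The second family applies when $b$ is so large that a mode can be hidden in the radial direction too.

These statements give the formal version of Theorem 1.

**Theorem 8.** *Let $d\ge2$, $b\ge0$ and $\kappa=\beta/a\ge2$, and let $Q$ be as in (1).*

*(i) With $H=p/(72m)$ and $\rho=2\rho_*$, the algorithm of Section 4 returns an exact sample for every $V\in\mathcal P$. It uses at most $C^dQ$ expected evaluations of $V$.*

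*(ii) Suppose that a randomized adaptive algorithm has total variation error at most $1/4$ on every $C^\infty$ potential in $\mathcal P$ with $\|\nabla^2V\|\le\beta$. Then it makes at least $c^dQ-1$ expected queries on one of them, even if it knows $a,b,\beta$ and has a local oracle.*

*(iii) There is an algorithm that is given only $d$ and a budget $n$, evaluates $V$ at most $n$ times, and has the following guarantee. Let $\Lambda=1+|\log\beta|+\log(\kappa p)$ and $0<\epsilon\le1/2$. If $V\in\mathcal P$ and $n\ge C^dQ\Lambda^8\log(1/\epsilon)$, the output law satisfies $\hat\mu\ge(1-\epsilon)\mu$. In particular, $\mathrm{TV}(\mu,\hat\mu)\le\epsilon$ and $\mathrm{KL}(\mu\,\|\,\hat\mu)\le2\epsilon$.*

The proof is in Appendix C.

## 6 Conclusion

Dissipativity constrains a density along every ray, and an optimal sampler exploits this. The resulting complexity is given by (1) up to $C^d$, and the constant $b$ appears in the exponent of the condition number. This relies on Assumption 2 holding everywhere, including near the origin.

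Our bounds count queries and not arithmetic operations. They leave open the base of the factor $C^d$, the case $d=1$, and the exact price of not knowing the parameters.

## A Proof of Proposition 5

Let $\sigma$ be the surface measure on $\mathbb S$, let $\omega=\sigma(\mathbb S)$, and let $\mathrm{Cap}(u,\delta)=\{v\in\mathbb S:\|v-u\|\le\delta\}$. We use the estimate
$$c^d\delta^{d-1}\le\sigma(\mathrm{Cap}(u,\delta))/\omega\le C^d\delta^{d-1}\qquad(0<\delta\le3).\tag{6}$$
For $\delta\le2$, the ratio equals $\int_0^\alpha\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$ for some $\alpha\in[\delta,\pi\delta/2]$. So (6) follows from $\sin t\le t$ and from $\sin t\ge2t/\pi$ on $[0,\pi/2]$. For $\delta>2$ the ratio is $1$.

Around the points of a $\delta$-net, the caps of radius $\delta$ cover $\mathbb S$ and those of radius $\delta/2$ are disjoint. For $\delta\le2$, the net therefore has between $c^d\delta^{1-d}$ and $C^d\delta^{1-d}$ points.

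Write $\bar f(s)=\int_{\mathbb S}f(su)\,\mathrm d\sigma(u)$, so that $Z=\int_0^\infty\bar f(t)t^{d-1}\mathrm dt$.

**Lemma 9 (Angular bounds).** *For each $i$ and each $u\in\mathbb S$, some $v\in\mathcal N_i$ satisfies $\|u-v\|\le3\delta_i$ and $f(s_iu)\le e^{3H}f(s_iv)$. Moreover, $\int F_i\,\mathrm d\sigma\le C^de^H\bar f(s_i)$.*

*Proof.* Write $s=s_i$ and $\delta=\delta_i$. Decompose $s\nabla V(su)=\lambda u+\lambda'\xi$, where $\xi$ is a unit vector orthogonal to $u$ and $\lambda'\ge0$. Assumption 2 gives $\lambda\ge-b$. For $v\in\mathbb S$ we have $\langle u,v-u\rangle=-\|v-u\|^2/2$. Taylor's formula and Assumption 1 then give
$$V(sv)\le V(su)+\tfrac12(s^2+b)\|v-u\|^2\qquad\text{whenever }\langle\xi,v\rangle\le0.\tag{7}$$

Let $u'=\sqrt{1-\delta^2}\,u-\delta\xi$, so that $\|u'-u\|\le\sqrt2\,\delta$. Choose $v\in\mathcal N_i$ within $\delta$ of $u'$. Then $\langle\xi,v\rangle\le0$ and $\|v-u\|\le(1+\sqrt2)\delta$. The first claim follows from (7), because $(s^2+b)\delta^2\le H$ and $(1+\sqrt2)^2/2<3$.

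Now apply (7) with a net point $v$ as base point. It shows that $f(s\,\cdot)\ge e^{-H/8}f(sv)$ on half of $\mathrm{Cap}(v,\delta/2)$. These caps are disjoint, so
$$\tfrac12\,\sigma(\mathrm{Cap}(\cdot,\delta/2))\sum_{v\in\mathcal N_i}f(sv)\le e^{H/8}\bar f(s).$$
Since $\int F_i\,\mathrm d\sigma=\sigma(\mathrm{Cap}(\cdot,3\delta))\sum_vf(sv)$, the second claim follows from (6). ∎

**Lemma 10 (Radial bounds).** *For $u\in\mathbb S$, $i\geq0$ and $t\in[s_i,s_{i+1}]$, we have $f(tu)\le e^H\max(f(s_iu),f(s_{i+1}u))$. Moreover,*
$$\sum_{i=0}^J\bar f(s_i)\int_{s_{i-1}}^{s_{i+1}}t^{d-1}\mathrm dt\le C^de^HZ .$$

*Proof.* If $\Delta_i=\sqrt H$, one of the two endpoints satisfies the sign condition of (3) at $x=tu$. Otherwise $\Delta_i=s_iH/p$, and (2) gives $f(tu)\le(1+H/p)^bf(s_iu)\le e^Hf(s_iu)$. This proves the first claim.

Let $i\ge1$. Since $H\le p$ and $s_1=\sqrt H$, we have $\Delta_i\le s_i$ and $\Delta_{i-1}\le\Delta_i\le2\Delta_{i-1}$. So the interval $T_i=[s_i-\Delta_i/2,\ s_i+\Delta_i/2]$ lies in $[s_{i-1},s_{i+1}]$, and its points are at least $s_i/2$.

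For each $u$, we have $f(tu)\ge e^{-H}f(s_iu)$ on one half of $T_i$. When $\Delta_i=\sqrt H$, this follows from (3). Otherwise it holds on the left half by (2), since $(1-H/(2p))^b\ge e^{-H}$. Integrating over $t$ and $u$ gives
$$\bar f(s_i)\int_{s_{i-1}}^{s_{i+1}}t^{d-1}\mathrm dt\le2^d\bar f(s_i)s_i^{d-1}\Delta_i\le4^de^H\int_{T_i}\bar f(t)t^{d-1}\mathrm dt .$$
Almost every $t$ lies in at most two of the $T_i$, so these terms sum to at most $2\cdot4^de^HZ$.

The term $i=0$ equals $f(0)$ times the volume of the ball of radius $\sqrt H$. By (3), applied on half of that ball, it is at most $2e^{H/2}Z$. ∎

**Proof of part 1.** For $t\le s_J$, combine the first claims of Lemmas 10 and 9. This gives $f(tu)\le E(tu)$, and also the required grid point. For $t>s_J$, combine (2) with Lemma 9 for $i=J$.

**Proof of part 2.** Put $n_0=p/H\ge1$. Since $s_{J-1}<r$ and $\Delta_{J-1}\le r$, we have $s_J\le2r$. Consider the range $(2^k\sqrt p,2^{k+1}\sqrt p]$, where $k\ge0$ and $2^k<2\rho$.

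- It contains at most $1+\min(2^k\sqrt{n_0},\,n_0)\le4\sqrt{n_0}\min(\rho,\sqrt{n_0})$ radii.
- The net at each of these radii has at most $C^d(4^kn_0)^{(d-1)/2}$ points.

The range $[0,\sqrt p]$ obeys the same bounds as $k=0$. Since $d\ge2$, the sum of $2^{k(d-1)}$ over these $k$ is at most $2(2\rho)^{d-1}$. The claim follows.

**Proof of part 3.** By the second claims of Lemmas 9 and 10, the integral of $E$ over $\{\|x\|\le s_J\}$ is at most $C^de^{6H}Z$.

For the remaining region, (2) gives
$$Z\ge\bar f(s_J)\int_0^{s_J}(t/s_J)^bt^{d-1}\mathrm dt=\bar f(s_J)s_J^d/p .$$
By Lemma 9, the integral of $E$ over $\{\|x\|>s_J\}$ is therefore at most $C^de^{5H}Z\,T$, where
$$T=p\int_1^\infty\tau^{p-1}e^{-pq(\tau^2-1)/2}\,\mathrm d\tau,\qquad q=\frac{as_J^2}{p}\ge\frac{\rho^2}\kappa .$$
Let $\tau_0=\max(1,\sqrt{2\kappa}/\rho)$, so that $q\ge2/\tau_0^2$. The range $\tau\le\tau_0$ contributes at most $\tau_0^p$ to $T$. For $\tau\ge\tau_0$,
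$$q(\tau^2-1)/2\ge(\tau/\tau_0)^2-1\ge2\log(\tau/\tau_0),$$
so this range contributes at most $p\int_{\tau_0}^\infty\tau^{p-1}(\tau_0/\tau)^{2p}\mathrm d\tau=\tau_0^p$. Hence $T\le2\tau_0^p$. ∎

## B Proof of Proposition 7

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $u\in\mathbb S$, $0<\theta\le1$ and $x\ne0$, define
$$\phi_u(x)=\chi\big(\big\|x/\|x\|-u\big\|^2/\theta^2\big).$$
This function equals $1$ for directions in $\mathrm{Cap}(u,\theta/2)$ and vanishes for directions outside $\mathrm{Cap}(u,\theta)$.

The first two derivatives of $z\mapsto\chi(\|z\|^2)$ have operator norms bounded independently of $d$. Those of $x\mapsto x/\|x\|$ have norms at most $1/\|x\|$ and $C/\|x\|^2$. By homogeneity and the chain rule,
$$\langle\nabla\phi_u(x),x\rangle=0,\qquad\|\nabla\phi_u(x)\|\le\frac C{\theta\|x\|},\qquad\|\nabla^2\phi_u(x)\|\le\frac C{(\theta\|x\|)^2}.\tag{8}$$
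Below, $u$ ranges over a $2\theta$-net. There are at least $c^d\theta^{1-d}$ such directions, and their caps of radius $\theta$ are disjoint.

### B.1 Hidden cones

Let $\ell(t)=\int_0^t(1-\chi(s))\,\mathrm ds/s$. It vanishes on $[0,1/4]$ and satisfies
$$0\le t\ell'(t)\le1,\qquad|\ell''(t)|\le C/t^2,\qquad\max(0,\log t)\le\ell(t)\le\max(0,\log4t).$$
For $r=\rho\sqrt p$, put $G(x)=\ell(\|x\|/r)$ and
$$V_0(x)=\tfrac a2\|x\|^2+(d+1)G(x),\qquad V_u=V_0-(p+1)\,G\,\phi_u .\tag{9}$$
These potentials are $C^\infty$. They agree outside the closed set $U_u=\{x:\|x\|\ge r/4,\ x/\|x\|\in\mathrm{Cap}(u,\theta)\}$.

**Membership in the class.** We have $\langle\nabla G(x),x\rangle\in[0,1]$, so (8) gives
$$\langle\nabla V_u(x),x\rangle=a\|x\|^2+\langle\nabla G(x),x\rangle\big(d+1-(p+1)\phi_u(x)\big)\ge a\|x\|^2-b .$$
For $\|x\|<r/4$ the Hessian is $aI_d$. For $\|x\|\ge r/4$,
$$\|\nabla^2V_u(x)\|\le a+\frac{Cp\,(1+G(x))}{(\theta\|x\|)^2}\le\frac12+\frac{C_1}{(\theta\rho)^2}$$
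for a universal $C_1\ge1$, because $(1+\log4t)/t^2$ is bounded on $[1/4,\infty)$. The same bounds hold for $V_0$.

Take $\theta=\sqrt{2C_1}/\rho$. Whenever $\rho\ge\sqrt{2C_1}$, all the potentials (9) lie in $\mathcal P$ and have Hessian norm at most $1$. There are at least $c^d\rho^{d-1}$ of them.

**Mass of the cone.** First,
$$\int e^{-V_0}\le\omega\int_0^\infty\min\big(1,(r/t)^{d+1}\big)t^{d-1}\mathrm dt\le2\omega r^d.\tag{10}$$
If $\|x\|\le R$ and $x/\|x\|\in\mathrm{Cap}(u,\theta/2)$, then
$$V_u(x)=\tfrac a2\|x\|^2-bG(x)\le p/2-b\log(\|x\|/r).\tag{11}$$
By (6), it follows that $\int e^{-V_u}\ge c^d\omega\theta^{d-1}e^{-p/2}R^p/(p\,r^b)$. Using $d\le p$, we find a universal $C_2\ge1$ such that
$$1-\mu_u(U_u)\le\frac{\int e^{-V_0}}{\int e^{-V_u}}\le C_2^{\,p}\,\rho^{d-1}(\rho/\sqrt\kappa)^p .$$
Choose $\rho=\rho_*/(2C_2)$. By (5), the right side is at most $2^{-p}\le1/4$. This choice is allowed when $\rho_*\ge\rho_0:=2C_2\sqrt{2C_1}$, and the family has size at least $c^d\kappa^\gamma$. This proves part 1.

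### B.2 Hidden bumps

Assume $m\ge m_0\ge3$. Then $p=mL$. Since $L\ge d\log2$, we get $d\le p/2\le b$. Put $R_0=\sqrt{\kappa b}$.

**The base potential.** Define $h$ by $h(0)=h'(0)=0$ and $h''=2(1-\chi)$, and let $V_0(x)=b\,h(\|x\|/R_0)$. This potential vanishes for $\|x\|\le R_0/4$. Both $h''(t)$ and $h'(t)/t$ lie in $[0,2]$, so $\|\nabla^2V_0\|\le2a\le1$.

For $t\ge1$ we have $h'(t)\ge2(t-1)$ and $h(t)\ge(t-1)^2$. Hence $th'(t)\ge t^2-1$ for all $t\ge0$, which is Assumption 2 for $V_0$. Since $b\ge d$, we also have
$$\int e^{-V_0}\le\omega R_0^d\Big(1+\int_0^\infty e^{dw-dw^2}\mathrm dw\Big)\le C^d\omega R_0^d.\tag{12}$$

**The perturbations.** We will fix universal constants $D\ge1$, then $K\ge2$, then $m_0$. Set
$$A=KL\geq d,\qquad\theta=D\sqrt A/R_0,\qquad\Delta=D\max\big(\sqrt A,\ AR_0/b\big).$$
Since $b\ge mL/2$,
$$\theta\le D\sqrt{\frac{2K}{\kappa m}},\qquad\frac\Delta{R_0}\le\frac{2DK}{\min(\sqrt{\kappa m},\,m)}.\tag{13}$$
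Given $D$ and $K$, choose $m_0$ large enough that $\theta\le1$ and $\Delta\le R_0/32$. Then $[R_0/8,R_0/4]$ contains at least $cR_0/\Delta$ disjoint intervals $[s-\Delta,s+\Delta]$. For each such $s$ and each $u$ in the net, define
$$V_{s,u}(x)=V_0(x)-A\,\chi\big((\|x\|-s)^2/\Delta^2\big)\,\phi_u(x).$$
It equals $V_0$ outside $U_{s,u}=\{x:|\|x\|-s|\le\Delta,\ x/\|x\|\in\mathrm{Cap}(u,\theta)\}$. These closed sets are disjoint.

On $U_{s,u}$, the function $V_0$ vanishes with its derivatives, and $\Delta\le\|x\|$. So (8) gives
$$\|\nabla^2V_{s,u}\|\le CA\Big(\frac1\Delta+\frac1{\theta R_0}\Big)^2\le\frac C{D^2},\qquad\langle\nabla V_{s,u}(x),x\rangle\ge-\frac{CAR_0}\Delta\ge-\frac{Cb}D,$$
with $C$ independent of $D$ and $K$. Fix $D$ so that the first bound is at most $1$ and the second is at least $-b/2$. Since $a\|x\|^2\le b/16$ on $U_{s,u}$, we conclude that $V_{s,u}\in\mathcal P$.

**Mass and number of the bumps.** The potential $V_{s,u}$ equals $-A$ on a set of volume at least $c^d\omega(\theta R_0)^{d-1}\Delta\ge c^d\omega d^{d/2}$. With (12) and $R_0^2\le\kappa p$, this yields
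$$1-\mu_{s,u}(U_{s,u})\le C^de^{-A}(\kappa p/d)^{d/2}=C^de^{-(K-1/2)L}.$$
Here $C$ does not depend on $K$, and $L\ge d\log2$. So a universal $K$ makes the right side at most $1/4$.

By (13) and $\gamma\le(d-1)/2$, the size of the family is at least
$$c^d\theta^{1-d}R_0/\Delta\ge c^d(\kappa m)^{(d-1)/2}\min(\sqrt{\kappa m},\,m)\ge c^dQ .$$
This proves part 2. ∎

## C Proof of Theorem 8

**Part (i).** By Proposition 5, (5) and $\rho_*\le\sqrt\kappa$, the grid has at most $C^dQ$ points. The expected number of rejection trials is at most
$$C^d\big(e^{6H}+e^{6H}2^{-p/2}\kappa^\gamma\big).$$
We have $6H=\min(p,L)/12$, so the second term in parentheses is at most $\kappa^\gamma\le Q$.

For the first term, let $y=\kappa p/d\geq2$. Then $\kappa m\ge y/\log y\ge\sqrt y$. Also $\gamma\ge\frac{d(d-1)}{2(2d-1)}\ge d/6$. Therefore
$$Q\ge(\kappa m)^{d/6}\ge y^{d/12}=e^{L/12}\ge e^{6H}.$$

**Part (ii).** On a hard family, a sampler with error at most $1/4$ satisfies the hypothesis of Lemma 6. If $m\ge m_0$, apply part 2 of Proposition 7. If $m<m_0$, then $Q\le C^d\kappa^\gamma$, and part 1 gives the result when $\rho_*\ge\rho_0$. In the remaining case $Q\le C^d$, so the claim is trivial for $c$ small enough.

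**Part (iii).** We undo the normalization $\beta=1$. We mix the proposals built from many guesses of the parameters, as in defensive importance sampling (Hesterberg, 1995).

For integers $i\in\mathbb Z$, $j\ge1$ and $k\ge0$, consider the guess
$$\beta'=2^i,\qquad\kappa'=2^j,\qquad p'=d(1+1/j)^k,\qquad a'=\beta'/\kappa',\qquad b'=p'-d .$$
Give it a weight $\pi_{ijk}\propto((1+|i|)\,j\,(1+k))^{-2}$, normalized so that the weights sum to $1$. Retain the guess if its grid from part (i) has at most $\pi_{ijk}n/2$ points. Finitely many guesses are retained, and querying all their grids costs at most $n/2$. If none is retained, output $0$.

For each retained guess, the function (4) is positive and integrable, even if the guess is wrong. Normalize it to a probability density $q_{ijk}$ in the original coordinates, and let $q\propto\sum\pi_{ijk}q_{ijk}$. Starting from $0$, run $\lfloor n/2\rfloor-1$ steps of the independent Metropolis chain with proposal $q$ and target $\mu$. Output the last state. The total number of queries is at most $n$.

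There is a guess with
$$\beta\le\beta'<2\beta,\qquad2\kappa\le\kappa'<4\kappa,\qquad p\le p'<(1+1/j)\,p .$$
It has $a'\le a$ and $b'\ge b$, so its class contains $V$. Since $\gamma/p$ decreases in $p$, we have $\gamma'\le(1+1/j)\gamma$, and hence $(\kappa')^{\gamma'}\le(8\kappa)^\gamma$. Also $m'\le2m$. Thus $Q'\le C^dQ$.

Moreover $|i|,j\le C\Lambda$ and $k\le1+2j\log(p/d)\le C\Lambda^2$, so $\pi_{ijk}\ge c\Lambda^{-8}$. Under the assumption on $n$, this guess is retained. The envelope bound of part (i) then gives $\mu\le Wq$ with $W=C^dQ\Lambda^8$.

We finish with the argument of Mengersen and Tweedie (1996). The density of accepted moves from $x$ to $x'$ is
$$\min\big(q(x'),\ \mu(x')q(x)/\mu(x)\big)\ge\mu(x')/W .$$
So the transition kernel equals $W^{-1}\mu+(1-W^{-1})P'$, for a Markov kernel $P'$ that preserves $\mu$. After $t$ steps, the law of the chain is at least $(1-e^{-t/W})\mu$. This gives $\hat\mu\ge(1-\epsilon)\mu$. The TV bound follows, and $\mathrm{KL}(\mu\,\|\,\hat\mu)\le-\log(1-\epsilon)\le2\epsilon$. ∎

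## D Proofs of Propositions 2 and 3

We again take $\beta=1$.

### D.1 Proof of Proposition 2

By Assumption 2, a minimizer has norm at most $\sqrt{b/a}\le R$. Apply Proposition 5 with $\rho=\sqrt\kappa$ and $H=1/4$. The best grid point has value at most $\min V+1$, and the grid has $O_{d,b}(\kappa^{(d-1)/2})$ points.

For the lower bound, use the potentials (9) with $\rho=\sqrt\kappa\,e^{-(p/2+2)/b}$. This is allowed for large $\kappa$. By (11) we have $V_u(Ru)\le-2$, whereas $V_u=V_0\ge0$ outside $U_u$. So a successful output lies in $U_u$, and Lemma 6 applies with $M\ge c^d\rho^{d-1}$. ∎

### D.2 Proof of Proposition 3

**Upper bound.** Let $X\sim\mu$ and $\mathcal E=\int\|\nabla g\|^2\mathrm d\mu$. For $0<t\le1$, inequality (2) shows that the density $\mu_t$ of $tX$ satisfies
$$\mu_t(x)\le t^{-p}e^{-a(t^{-2}-1)\|x\|^2/2}\mu(x).\tag{14}$$
Put $t_0=(1+5\kappa)^{-1/2}$. We bound the two terms in
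$$\mathrm{Var}(g(X))^{1/2}\le\|g(X)-g(t_0X)\|_{L^2}+\mathrm{Var}(g(t_0X))^{1/2}.$$

For $t<1$ and $z\ge0$ we have $ze^{-a(1-t^2)z/2}\le\kappa/(1-t^2)$. With (14), this gives
$$\mathbb E\big[\|X\|^2\|\nabla g(tX)\|^2\big]\le\kappa\,t^{-p}\,\mathcal E/(1-t^2).$$
By Minkowski's inequality,
$$\|g(X)-g(t_0X)\|_{L^2}\le\sqrt{\kappa\mathcal E}\int_{t_0}^1\frac{t^{-p/2}}{\sqrt{1-t^2}}\,\mathrm dt\le t_0^{-p/2}\log(2/t_0)\sqrt{\mathcal E}.$$
The last step uses $t^{-p/2}\le t_0^{1-p/2}/t$, $\sqrt\kappa\,t_0\le1$ and $\int_{t_0}^1\frac{\mathrm dt}{t\sqrt{1-t^2}}\le\log(2/t_0)$. If $p\ge3$, use $t^{-p/2}\le t_0^{(3-p)/2}t^{-3/2}$ instead. The logarithm is then replaced by a constant.

For the second term, fix $u\in\mathbb S$ and let $\zeta(s)=\partial_sV(su)$. For all $s\ge0$ and $\tau>0$, the two assumptions give
$$\zeta(s)\ge\zeta(s+\tau)-\tau\ge-b/\tau-\tau .$$
Hence $\zeta\ge-2\sqrt b$, and in particular $\|\nabla V(0)\|\le2\sqrt b$. Since $2\sqrt b\,\|x\|\le b+\|x\|^2$, we obtain
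$$-b-\|x\|^2\le V(x)-V(0)\le b+\tfrac32\|x\|^2 .$$
Let $\nu(x)=\mu(0)e^{-3\|x\|^2/2}$. These bounds and (14) give $\mu_{t_0}\le t_0^{-p}e^b\nu$ and $\nu\le e^b\mu$. The Gaussian Poincaré inequality for $\nu$ yields
$$\mathrm{Var}(g(t_0X))\le t_0^{-p}e^b\inf_{\lambda\in\mathbb R}\int(g-\lambda)^2\nu\le\tfrac13\,t_0^{-p}e^{2b}\,\mathcal E .$$
The upper bound follows from $t_0^{-2}\le6\kappa$.

**Lower bound.** Let $r^2=6p$ and $\psi(t)=\frac12\log(1+t^2/r^2)$, and consider
$$V(x)=\tfrac a2\|x\|^2+(d+1)\psi(\|x\|)-(p+1)\psi(x_1).$$
The Hessians of $\psi(\|x\|)$ and $\psi(x_1)$ have norm at most $r^{-2}$. So $\|\nabla^2V\|\le\frac12+(p+d+2)/r^2\le1$. The function $t\psi'(t)=t^2/(r^2+t^2)$ increases with $|t|$ and is at most $1$, so Assumption 2 holds.

Let $B=\{x:|x_1|\le r\}$. As in (10), $\int_Be^{-V}\le2^{(p+1)/2}\cdot2\omega r^d$. If $\|x\|\le R$ and $x/\|x\|\in\mathrm{Cap}(e_1,1)$, then $x_1\ge\|x\|/2$, and so
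$$e^{-V(x)}\ge e^{-p/2}\,2^{-p-1}(\|x\|/r)^b .$$
Thus $Z\ge c^{\,p}\omega R^pr^{-b}$, and $\mu(B)\le C^{\,p}\kappa^{-p/2}$.

The test function $g(x)=\max(-1,\min(1,x_1/r))$ has mean zero by symmetry. Its variance is at least $1-\mu(B)$, and $\int\|\nabla g\|^2\mathrm d\mu=\mu(B)/r^2\le\mu(B)$. Therefore $C_P(\mu)+1\ge c^{\,p}\kappa^{p/2}$. Finally, the standard Gaussian belongs to the class and has Poincaré constant $1$, so $2\sup_{\mathcal P}C_P\ge c^{\,p}\kappa^{p/2}$. ∎
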